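# Sharp Sampling Thresholds for DCT Regularized Matrix Completion of Random Low-Rank Signals in Large Sensor Networks

Claude

*Autonomous unpublished manuscript*

This paper determines how many readings a sensor node must send for DCT Regularized Matrix Completion (DRMC) to be exact. The data are noise-free, have fixed rank $r$, and span a random subspace of the first $k$ out of $m$ DCT modes. The spatial factor is incoherent, there are $n\ge k^{1+\varepsilon}$ nodes, the nuclear norm weight tends to zero, and $k\to\infty$. Two thresholds are proved for $m/k\to\infty$. If each reading is sent independently and $\log^2n=o(m)$, then with high probability DRMC is exact precisely when every node has sent $r$ readings, which no method can improve. If each node sends a fixed quota of readings at random times, the threshold is $c_*\log k$, where $c_*\in[2/3,\,0.925)$ is an extremal constant for band-limited functions. Without the DCT term, $(2-o(1))\log k$ readings per node are necessary. If only the top 1% of frequencies are absent and penalized, a quota of $1.02\log k$ already suffices.

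## 1. Introduction

A battery-powered sensor network lives longer when its nodes transmit less. In data gathering by matrix completion, each node sends a few readings and the sink infers the others. Yi et al. [1] observed that sensor data are both nearly low rank and concentrated on the first $k$ coefficients of the Discrete Cosine Transform (DCT). Their DRMC estimator penalizes the nuclear norm together with the remaining coefficients, and it performs well at very low sampling rates.

However, the error bound in [1] does not reach these rates. It rests on a contraction hypothesis, Assumption 7 of that paper. If some node sends fewer than $k$ readings, the operator in that hypothesis has a kernel, and by continuity its contraction factor is at least one. The experiments in [1] use $k=10$ and as few as three readings per node on average.

We therefore ask how many readings per node DRMC needs, and how many of them the DCT term saves. For the nuclear norm alone, a tall peak in a temporal factor is an obstacle, because the dual certificate must reproduce it in a single row. The DCT term allows any high-frequency signal to be added to the certificate, and this can flatten the peak. We compute how far the flattening goes.

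The contributions are listed below. All concern the noise-free random model of Assumption 1, with fixed rank and polynomially more nodes than DCT modes. They hold in the limit of vanishing nuclear norm weight, with probability tending to one.

- (i) For a fixed quota per node and $m/k\to\infty$, the sharp threshold is $c_*\log k$, whatever the rank and the network size (Theorem 17). We give a variational formula for $c_*$ and prove $2/3\le c_*<0.925$.
- (ii) For the independent forwarding protocol of [1], with $m/k\to\infty$ and $\log^2 n=o(m)$, DRMC is exact precisely when every node sends at least $r$ readings (Theorem 18).
- (iii) Without the DCT term, recovery fails below $(2-\varepsilon)\log k$ readings per node (Proposition 16). If $m/k$ tends to a noninteger $\rho_0>1$, DRMC is exact above the quota $(\rho_0/\lfloor\rho_0\rfloor+\varepsilon)\log k$ (Theorem 19). A narrow stop band thus nearly halves the load.

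Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 studies the peaks of the data. Section 5 constructs the certificate, and Section 6 shows when none exists. Section 7 derives the thresholds, and Section 8 concludes.

## 2. Related Works

**2.1. Matrix Completion.** Candès and Recht [2] introduced the random orthogonal model and the dual certificate method for completion. Candès and Tao [3] gave coupon-collector lower bounds. Hariri [4] and Yan et al. [5] recently obtained order-optimal guarantees for incoherent matrices. Completion with a known subspace was studied by Xu et al. [6], Chen [7], and Yang and Ma [8], and correlated band-limited signals by Ahmed and Romberg [9]. In our model the temporal coherence has order $\log k$. Coherence-based guarantees such as [4, 7] therefore ask for at least a constant times $\log k\log n$ readings per node. We remove a logarithm and identify the leading constant.

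Our certificate uses the golfing scheme of Gross [10]. Its first stage adapts the difference estimator of survey sampling [11].

**2.2. Band-Limited Signals.** Lowering a peak by adding unused frequencies is known in communications as tone reservation [12]. Here the same idea acts on a dual variable. Our localization argument is in the spirit of Sen and Virág [13], who met a different extremal constant for band-limited functions in the norm of random Toeplitz matrices.

## 3. Problem Formulation

There are $n$ nodes and $m$ time slots. As in [1], let
$$D(i,t)=\sqrt{2/m}\,\cos\big[\tfrac\pi m(i-\tfrac12)(t-\tfrac12)\big].$$
Let $D_1$ consist of the first $k$ rows of this orthogonal matrix and $D_2$ of the others. Limits are taken as $k\to\infty$, with $m\geq k$ and $n$ depending on $k$. We write "whp" for "with probability tending to one". The symbol $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm.

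**Assumption 1.** The rank $r$ and a number $\gamma>0$ are fixed. The data matrix is $X=D_1^TU\Sigma V^T$. Here $U\in\mathbb R^{k\times r}$ is a uniformly random orthonormal frame, and $\Sigma$ is any positive diagonal matrix. The frame $V\in\mathbb R^{n\times r}$ is deterministic and orthonormal, with nonzero rows $v_j$ satisfying
$$k\max_j|v_j|^2\le n^{-\gamma}.\tag{1}$$

Condition (1) forces $k\le n^{1-\gamma}$. If $n\ge k^{1+\varepsilon}$, a uniformly random $V$ satisfies it whp for some $\gamma>0$.

**Definition 2.** Node $j$ sends its readings at a set $\Omega_j$ of slots. These sets are independent of one another and of $U$, and $M$ is their indicator matrix. In the *coin protocol*, each slot is chosen independently with probability $\tau=s/m$. In the *quota protocol*, $\Omega_j$ is a uniformly random set of $s$ slots.

The DRMC estimate $\hat X_\lambda$ is any minimizer over $X'$ of
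$$\tfrac12\|M\circ(X'-X)\|_F^2+\lambda\|X'\|_*+\mu\|D_2X'\|_F^2 .$$
Fix $\mu>0$. Comparison with the feasible points of
$$\text{minimize }\|X'\|_*\quad\text{subject to }M\circ X'=M\circ X,\quad D_2X'=0\tag{2}$$
shows that $\hat X_\lambda$ is bounded and that its limit points as $\lambda\downarrow0$ solve (2).

**Definition 3.** DRMC *is exact* if $X$ is the unique solution of (2), in which case $\hat X_\lambda\to X$. It *fails* if $X$ is not a solution, in which case $\hat X_\lambda$ stays away from $X$ as $\lambda\downarrow0$.

We now rescale time. Put $\rho=m/k$, identify slot $t$ with $x_t=(t-\frac12)/\rho\in(0,k)$, and let $\nu$ give mass $1/\rho$ to each point of the lattice $(\mathbb Z+\frac12)/\rho$. Define
$$\phi(x)=\sqrt{2/k}\,\big(\cos[(i-\tfrac12)\pi x/k]\big)_{i\le k},\qquad f(x)=\langle f,\phi(x)\rangle\quad(f\in\mathbb R^k).$$
Column $t$ of $D_1$ is $\rho^{-1/2}\phi(x_t)$. We use four elementary facts.

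- (F1) $|\phi|^2\le2$ and $\int_0^k\phi\phi^Td\nu=\int_0^k\phi\phi^Tdx=I$.
- (F2) $\langle\phi(x),\phi(y)\rangle=S(x-y)+S(x+y)$, where $S(x)=\sin(\pi x)/(2k\sin(\pi x/2k))$. Moreover, $|S(x)|\le\min\{1,1/\operatorname{dist}(x,2k\mathbb Z)\}$.
- (F3) The functions $f(x)$ are exactly $\cos(\theta/2)P(\cos\theta)$, with $\theta=\pi x/k$ and $P$ a polynomial of degree less than $k$. Hence any $k$ of the vectors $\phi(x_t)$ are linearly independent.
- (F4) By Bernstein's derivative inequality, $\sup|f(x)|$ is at most twice the maximum of $|f(x)|$ over $\frac14\mathbb Z\cap[0,k]$.

Write $U=A(A^TA)^{-1/2}$ with $A$ standard Gaussian, so that $A^TA/k\to I$ in probability. The temporal signal is
$$u(x)=\sqrt k\,U^T\phi(x)=(A^TA/k)^{-1/2}A^T\phi(x).$$
By (F4), $\|u\|_\infty=O(\sqrt{\log k})$ whp.

Let $E_j$ be the span of $\{\phi(x):x\in\Omega_j\}$. Problem (2) minimizes $\|U\Sigma V^T+H\|_*$ over matrices with columns $H_j\perp E_j$. By the form of the subgradients of the nuclear norm [2], if DRMC does not fail, there is a matrix $Z$ with
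$$Z_j\in E_j,\qquad U^TZ=V^T,\qquad ZV=U,\qquad\|Z\|\le1.\tag{3}$$

We also need the matrix Chernoff bounds [14]. Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, and let $0<t\le1$. Then
$$\begin{aligned}\|\mathbb EY\|\le\sigma&\ \Longrightarrow\ \mathbb P(\|Y\|\ge(1+t)\sigma)\le d\,e^{-t^2\sigma/3B},\\ \mathbb EY\succeq\sigma I&\ \Longrightarrow\ \mathbb P(\lambda_{\min}(Y)\le\sigma/2)\le d\,e^{-\sigma/8B}.\end{aligned}\tag{4}$$

## 4. Exploring the Data Peaks

**4.1. The Threshold Constant.** The *spectrum* of $g$ is the support of $\hat g(\omega)=\int g(x)e^{-2\pi ix\omega}dx$. Put $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

**Definition 4.** Let
$$c_*=2\sup_{g,h}\ \frac{\int g^2\,dx}{\int h\,dx\ \int g^2/h\,dx}.\tag{5}$$
The supremum is over nonzero real $g\in L^2(\mathbb R)$ with spectrum in $[-\frac12,\frac12]$ and nonzero $h\ge0$ in $L^1(\mathbb R)$ with spectrum in $[-1,1]$.

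**Lemma 5.** One has $2/3\le c_*\le2\tanh(1/2)<0.925$.

*Proof.* The choice $g=h=\operatorname{sinc}^2(x/2)$ gives the lower bound.

The denominator in (5) is at least $\|g\|_1^2$. So for the upper bound it suffices to prove $\int|\hat g|^2\le\tanh(1/2)$ when $\|g\|_1=1$. The function $e^{i\pi x}g$ belongs to the Hardy space $H^1$, and is therefore a product $g_1g_2$ of two unit vectors of $H^2$. By Cauchy–Schwarz,
$$|\hat g(\omega-\tfrac12)|^2\le\omega\,(|\hat g_1|^2*|\hat g_2|^2)(\omega)\qquad(\omega>0).$$
Divide by $\omega$ and integrate; this is Carleman's classical inequality. Since $|\hat g|$ is even, we get
$$\int_{-1/2}^{1/2}|\hat g(\omega)|^2\,\frac{2\,d\omega}{1-4\omega^2}\le1 .$$
Also $|\hat g|\le1$, and the weight increases with $|\omega|$. Thus $\int|\hat g|^2$ is at most the length of the centered interval of weighted measure one, which is $\tanh(1/2)$. □

**4.2. Peak Reduction.** Put $\eta=1/\log k$.

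**Definition 6.** For a function $z$ from the slots to $\mathbb R^r$, let
$$C_z=k^{-1/2}\int_0^k\phi z^Td\nu,\qquad T_z=\int_0^k|z|^2\phi\phi^Td\nu,$$
and set
$$\Lambda=\min\{\|T_z\|+\eta\|z\|_\infty^2:\ C_z=U\}.$$

The constraint says that $z-u$ contains only penalized frequencies. The usual certificates correspond to $z=u$.

**Assumption 7.** Either $\rho\to\infty$, and we put $c=c_*$, or $\rho$ tends to a noninteger $\rho_0>1$, and we put $c=\rho_0/\lfloor\rho_0\rfloor$.

**Lemma 8.** Under Assumption 7, fix a small $\delta>0$ and let $k$ be large. Let $g:\mathbb R\to\mathbb R^r$ and $h\ge0$ be Schwartz functions with spectra in $[-\frac{1+\delta}2,\frac{1+\delta}2]$ and $[-1-\delta,1+\delta]$, respectively. Let $p\ge0$ be summable on the lattice. Then, with integrals over $\mathbb R$ and $0/0=0$,
$$\int|g|^2d\nu\le\Big(\frac c2+O(\delta)\Big)\int(h+\sqrt\eta\,p)\,d\nu\int\frac{|g|^2}{h+\eta p}\,d\nu .$$

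*Proof.* Write $N^2$ for the product of the two integrals on the right, and put $w=h+\eta p$. Since $\rho>1+\delta$, Poisson summation gives $\int|g|^2d\nu=\int|g|^2dx$.

First let $\rho\to\infty$. Define
$$K(x)=\delta^{-1}\operatorname{sinc}^2(x/\delta),\qquad K_0(x)=\operatorname{sinc}^2x+\operatorname{sinc}^2(x-\tfrac12).$$
The function $K_0$ has spectrum in $[-1,1]$ and is bounded below by a positive multiple of $(1+x^2)^{-1}$. Hence $K\le B_\delta K_0$ for some constant $B_\delta$. For large $\rho$, Poisson summation gives $K*(g\nu)=K*g$ and $K*(h\nu)=K*h$. Set
$$\tilde g=K*g,\qquad\tilde h=K*h+B_\delta\eta\,K_0*(p\nu)\ \ge\ K*(w\nu).$$
By Cauchy–Schwarz, $|\tilde g|^2/\tilde h\le K*(|g|^2w^{-1}\nu)$. Once $2B_\delta\eta\le\sqrt\eta$, it follows that $\int\tilde h\,dx\int|\tilde g|^2/\tilde h\,dx\le N^2$. Apply (5), after a dilation, to each coordinate of $\tilde g$, and sum:
$$\int|\tilde g|^2dx\le(1+\delta)\frac{c_*}2N^2 .$$
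Since $\hat K\ge1-\delta$ on the spectrum of $g$, the claim follows.

Now let $\rho\to\rho_0$. Put $q=\lfloor\rho_0\rfloor$ and $d=q/\rho$, so that $d(1+\delta)<1$ for small $\delta$. For every $x$, Poisson summation gives
$$\sum_l(-1)^lg(x+ld)=0,\qquad d\sum_l|g(x+ld)|^2=\int|g|^2dx.$$
By the first identity, each $|g(x+ld)|$ is at most half the sum of them all. By the second, that sum is then at least $(2d^{-1}\int|g|^2dx)^{1/2}$. Adding over the $q$ sublattices of spacing $d$ gives
$$2d\int|g|^2dx\le\Big(\int|g|\,d\nu\Big)^2\le N^2 .$$
Finally, $1/d\to c$. □

**Proposition 9.** Under Assumptions 1 and 7, for every $\varepsilon>0$, whp $\Lambda\le(c+\varepsilon)\log k$.

*Proof.* The objective in Definition 6 is the maximum of $\int_0^k|z|^2w\,d\nu$ over weights $w=h+\eta p$. Here $h=\phi^TB\phi$ with $B\succeq0$ and $\operatorname{tr}B=1$, and $p\ge0$ satisfies $\int_0^kp\,d\nu=1$. By the minimax theorem, $\Lambda$ is the supremum over $w$ of the constrained minimum over $z$. By concavity we may restrict to $p>0$.

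For such a weight the minimizing $z$ has the form $g/w$, where each coordinate of $g$ is a linear combination of the entries of $\phi$. The minimum equals both $\int_0^k|g|^2/w\,d\nu$ and $\int_0^k\langle u,g\rangle d\nu$. It therefore suffices to bound $\int_0^k\langle u,g\rangle d\nu$, which is the square root of the minimum after the normalization $\int_0^k|g|^2/w\,d\nu=1$. This normalization implies $\int_0^k|g|\,d\nu\le2$.

Extend $p$ by reflection at $0$ and $k$. Then $p$, $h$, $|g|$ and $\langle u,g\rangle$ are even and $2k$-periodic. For any such function $F$ and any even integrable $\chi$,
$$\int_0^k\!\int_{\mathbb R}\chi(x-a)F(x)\,d\nu(x)\,da=\int\chi\,dx\int_0^kF\,d\nu.\tag{6}$$
Take an even Schwartz function $\chi\ge0$ with integral one and spectrum in $[-\delta/2,\delta/2]$. Let $g_a,h_a,p_a$ be the products of $g,h,p$ with $\chi(\cdot-a)$. Lemma 8, Cauchy–Schwarz in $a$, and (6) give
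$$\int_0^k\|g_a\|_{L^2(\nu)}\,da\le\big(c/2+O(\delta)\big)^{1/2}(1+\sqrt\eta)^{1/2}.$$
Choose $\ell$ with $\int_{|x|>\ell}\chi\le\delta$, and put
$$\Theta=\sup_{0\le a\le k}\int_{|x-a|\le\ell}|u|^2d\nu .$$
Splitting the inner integral in (6) at $|x-a|=\ell$, we obtain
$$\sqrt\Lambda\le\big(c/2+O(\delta)\big)^{1/2}(1+o(1))\sqrt\Theta+2\delta\|u\|_\infty.\tag{7}$$

Each window in the definition of $\Theta$ lies in one of the intervals $J=[l-\ell,l+\ell+1]$, $l=0,\dots,k$. The norm of $A^T\phi$ in $L^2(J,\nu)$ has mean $O(1)$. When $J\subset[0,k]$, it is a 1-Lipschitz function of $A$ by (F1). Gaussian concentration and a union bound then bound it by $(1+o(1))\sqrt{2\log k}$ on all these intervals, whp. Markov's inequality handles the $O(1)$ other intervals. Hence $\Theta\le(2+o(1))\log k$ whp. Take $\delta$ small in (7). □

## 5. Certificate Construction

In this section Assumptions 1 and 7 hold. The loads $s_j$ are deterministic, and the $\Omega_j$ are independent uniformly random sets of these sizes. Put $\zeta=n^{\gamma/20}$. Then $k|v_j|^2\le\zeta^{-20}$, and $\zeta$ dominates every power of $\log n$.

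Call node $j$ *light* if $s_j<(\log k)^{3/4}$, and *heavy* otherwise. Let $\mathcal L$ and $\mathcal H$ be the two sets of nodes.

**Assumption 10.** Every $s_j$ is at least $r$, $|\mathcal L|\le\zeta^{1/4}$, and for some fixed $\varepsilon>0$,
$$\Big\|\sum_{j\in\mathcal H}\frac{v_jv_j^T}{\min(s_j,\log^2k)}\Big\|\le\frac1{(c+\varepsilon)\log k}.\tag{8}$$

Put $b_0=r+\lceil50/\gamma\rceil$, $b_1=\lceil\sqrt{\log k}\rceil$ and $L=\lceil7/\gamma\rceil$. For each heavy node we make the following independent choices:

- a uniformly random *pilot set* of $b_0$ slots;
- $b_1$ *refinement draws*;
- $d_j=\min(s_j,\lfloor\log^2k\rfloor)-b_0-b_1-L-1$ *main draws*;
- $L+1$ *spare draws*.

Each draw is a uniformly random slot. The union has at most $s_j$ elements and a permutation-invariant law, so we may take it to lie in $\Omega_j$. A light node has only a pilot set, of size $r$. Note that $d_j=(1-o(1))\min(s_j,\log^2k)$ uniformly over $\mathcal H$.

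**5.1. Use of Low Rank.** We first estimate the component of a signal in the range of $U$ from the pilot and refinement samples.

**Lemma 11.** Under Assumption 10, there are $k\times k$ matrices $\Pi_j$, determined by $A$, the pilot sets and the refinement draws, such that whp:

- (a) $\Pi_jU=U$, $\operatorname{range}\Pi_j=\operatorname{range}U$, and $\operatorname{range}\Pi_j^T\subset E_j$;
- (b) $\|\Pi_j\|\le\sqrt k\,\zeta$ for all $j$;
- (c) $\sum_{j\in\mathcal H}d_j^{-1}|v_j|^2|\Pi_jf|^2\le o(1/\log k)\,|f|^2$ uniformly over $f$ with $U^Tf=0$.

*Proof.* Let $P_j$ be the orthogonal projection onto the span of the pilot vectors $\phi(x)$. Put
$$G_j=A^TP_jA,\qquad\Pi_j^0=AG_j^{-1}A^TP_j .$$
Then $\Pi_j^0$ satisfies (a), and $(\Pi_j^0)^T\Pi_j^0\preceq\|A\|^2\|G_j^{-1}\|P_j$.

By (F3), conditionally on a pilot set of size $b$, the matrix $G_j$ is Wishart with $b$ degrees of freedom. Its inverse has diagonal entries distributed as $1/\chi^2_{b-r+1}$. Thus $\mathbb P(\|G_j^{-1}\|>\zeta)$ is $O(n^{-5/4})$ for a heavy node and $O(\zeta^{-1/2})$ for a light node. It follows that whp $\|\Pi_j^0\|^2\le2k\zeta$ for all $j$. For light nodes take $\Pi_j=\Pi_j^0$.

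Fix a heavy node and omit its index. We claim that
$$\kappa=\big\|\mathbb E[(\Pi^0)^T\Pi^0\mid A]\big\|$$
is bounded in probability. Call the pilot set $\{y_i\}$ *regular* if the Gram matrix of the $\phi(y_i)$ is at least $I/2$. By (F1) and (F2), the Gram matrix differs from $I$ by $O(1/k)$ in mean squared Frobenius norm. So an irregular pilot set has probability $O(1/k)$.

For a regular set, $P\preceq2\sum_i\phi(y_i)\phi(y_i)^T$. Let $G_{-i}$ be formed without $y_i$, so that $\|G^{-1}\|\le\|G_{-i}^{-1}\|$. Given the other pilot slots, $\phi(y_i)\phi(y_i)^T$ has mean at most $2I/k$. Consequently
$$\kappa\le\|A\|^2\,\mathbb E\Big[\frac{4b_0}k\|G_{-1}^{-1}\|+\|G^{-1}\|\mathbf 1_{\text{irregular}}\ \Big|\ A\Big].$$
The conditional expectation has mean $O(1/k)$, and $\|A\|^2\le2k$ whp. This proves the claim.

Next let $\beta=(\log k)^{1/10}$ and $\bar u=u\mathbf 1_{|u|\le\beta}$. With the refinement draws $y_i'$, define
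$$\Gamma=\frac{\sqrt k}{b_1}\sum_iU\bar u(y_i')\phi(y_i')^T,\qquad\Pi=\Pi^0+\Gamma(I-\Pi^0).$$
Property (a) is preserved. Since $\|\Gamma\|\le\sqrt{2k}\,\beta$ and $\|\Gamma U\|\le\beta^2$, property (b) holds.

For $e\in\mathbb R^k$, bounding the variance and the squared bias separately gives
$$\mathbb E\big[|\Gamma e-UU^Te|^2\mid A\big]\le\Big(\frac{\beta^2}{b_1}+\frac1{\beta^2k}\int_0^k|u|^4d\nu\Big)|e|^2 .$$
The coefficient tends to zero in probability. If $U^Tf=0$ and $e=f-\Pi^0f$, then $\Pi f=\Gamma e-UU^Te$ and $\mathbb E[|e|^2\mid A]\le(1+\kappa)|f|^2$. Thus whp $\mathbb E[|\Pi f|^2\mid A]\le o(1)|f|^2$, uniformly over such $f$.

By (8), the quadratic form in (c) therefore has conditional mean $o(1/\log k)$. Discard the summands that violate (b); whp there are none. The remaining summands are independent given $A$ and have norm at most $\zeta^{-18}$. Now (4), with $t=1$ and $\sigma$ equal to the norm of the mean plus $\zeta^{-1}$, proves (c). □

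From now on we condition on $A$ and the $\Pi_j$, assuming (a)–(c), $\|u\|_\infty=O(\sqrt{\log k})$, and $\Lambda\le(c+\varepsilon/2)\log k$. Put $Q_j=I-\Pi_j$. Then $Q_jU=0$, and $Q_j^TR=R$ whenever $U^TR=0$. Moreover,
$$|Q_j^T\phi(x)|\le\sqrt2+\zeta\|u\|_\infty\le\zeta^2,\qquad\sum_{j\in\mathcal H}|v_j|^2|Q_jf|^2\le\zeta|f|^2\quad(f\in\mathbb R^k).\tag{9}$$
The second inequality follows from (c) and $d_j\le\log^2k$.

**5.2. Use of DCT Compactness.** For $R\in\mathbb R^{k\times r}$, define $[R]=\sqrt k\,\sup_x|R^T\phi(x)|$. By (F1), $\|R\|_F\le[R]$.

Given a function $z$ and $e_j\ge1$ fresh draws $y_{ji}$ at each heavy node, let $Y$ have columns
$$Y_j=\frac{\sqrt k}{e_j}\sum_{i\le e_j}Q_j^T\phi(y_{ji})\,\langle z(y_{ji}),v_j\rangle\quad(j\in\mathcal H),\qquad Y_j=0\quad(j\in\mathcal L).\tag{10}$$
Then $Y_j\in E_j$ and $U^TY=0$. For heavy nodes, $\mathbb EY_j=Q_j^TC_zv_j$. The mean thus depends only on the first $k$ DCT coefficients of $z$. Put
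$$\sigma_z=\sup_{|f|=1}\sum_{j\in\mathcal H}\frac1{e_j}\int_0^k\langle z(x),v_j\rangle^2\,(Q_jf)(x)^2\,d\nu(x).$$
By (9), $\sigma_z\le\zeta\|z\|_\infty^2$.

**Lemma 12.** With probability tending to one uniformly in $z$, the matrix $W=Y-\mathbb EY$ satisfies
$$\|W\|^2\le(1+\zeta^{-1})\big(\sigma_z+\zeta^{-12}\|z\|_\infty^2\big),\qquad[WV]\le\zeta^{-8}\|z\|_\infty .$$

*Proof.* Normalize $\|z\|_\infty=1$. The columns of $W$ are independent, with $|W_j|\le2\zeta^{-8}$ and $\|\mathbb EWW^T\|\le\sigma_z$. The first bound follows from (4) with $t=\zeta^{-1}$.

For fixed $x$, coordinate $a$ of $\sqrt k\,(WV)^T\phi(x)$ is $\sqrt k\sum_jv_{ja}\langle W_j,\phi(x)\rangle$. Its summands are centered and bounded by $3\zeta^{-18}$. Its variance is at most $2\zeta^{-20}\sigma_z\le2\zeta^{-19}$. By Bernstein's tail inequality, its modulus exceeds $\zeta^{-9}$ with probability at most $2e^{-\zeta/6}$. A union bound and (F4) finish the proof. □

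**5.3. The Certificate.**

**Proposition 13.** Under Assumptions 1, 7 and 10, DRMC is exact whp.

*Proof. Step 1: the main term.* Let $z$ attain the minimum in Definition 6. Then $C_z=U$, $\|T_z\|\le\Lambda$, and $\|z\|_\infty\le\zeta$. Form $Y^0$ by (10) from the main draws, and set
$$Z^0_j=\Pi_j^TUv_j+Y^0_j\in E_j,\qquad W^0=Z^0-UV^T.$$
Then $U^TW^0=0$. For heavy nodes $W_j^0=Y_j^0-\mathbb EY_j^0$. For light nodes $W_j^0=-Q_j^TUv_j$, which has norm at most $2\zeta^{-9}$. The light columns therefore contribute at most $\zeta^{-8}$ to each of $\|W^0\|$ and $[W^0V]$.

Since $Q_jU=0$, we may assume $U^Tf=0$ in the definition of $\sigma_z$. Write $Q_jf=f-\Pi_jf$. Minkowski's inequality, (8) and Lemma 11(c) give
$$\sqrt{\sigma_z}\le\Big(\Lambda\Big\|\sum_{j\in\mathcal H}\frac{v_jv_j^T}{d_j}\Big\|\Big)^{1/2}+\big(\Lambda\cdot o(1/\log k)\big)^{1/2}\le\Big(\frac{c+\varepsilon/2}{c+\varepsilon}\Big)^{1/2}+o(1).$$
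By Lemma 12, whp $\|W^0\|\le\theta$ for a constant $\theta<1$, and $R_0=W^0V$ satisfies $[R_0]\le\zeta^{-6}$.

*Step 2: corrections.* The matrix $N=\sum_{j\in\mathcal H}v_jv_j^T$ tends to $I$. For $l=1,\dots,L$, form $Y^l$ by (10) from one new spare draw per node, using
$$z_l(x)=-\sqrt k\,N^{-1}R_{l-1}^T\phi(x),$$
and put $R_l=R_{l-1}+Y^lV$. Inductively $U^TR_{l-1}=0$. Hence, given the earlier rounds, $\mathbb EY^l_j=-R_{l-1}N^{-1}v_j$ for $j\in\mathcal H$. It follows that $R_l=(Y^l-\mathbb EY^l)V$.

Since $\|z_l\|_\infty\le2[R_{l-1}]$, Lemma 12 gives, whp,
$$[R_l]\le\zeta^{-6}[R_{l-1}],\qquad\|Y^l\|\le6\sqrt\zeta\,[R_{l-1}].$$
Thus $Z=Z^0+\sum_{l\geq1}Y^l$ has columns in $E_j$, and $W=Z-UV^T$ satisfies
$$U^TW=0,\qquad\|W\|\le\theta+o(1),\qquad\|WV\|_F\le n^{-2}.\tag{11}$$

*Step 3: uniqueness.* Let $y_j$ be the last spare draw and $a_j=Q_j^T\phi(y_j)\in E_j$. On matrices $F\in\mathbb R^{k\times r}$ with $U^TF=0$, consider the quadratic form $\sum_{j\in\mathcal H}\langle a_j,Fv_j\rangle^2$. Its mean is
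$$\frac1k\sum_{j\in\mathcal H}|Q_jFv_j|^2\ge\frac1k\sum_{j\in\mathcal H}|Fv_j|^2\ge\frac{\|F\|_F^2}{2k}.$$
Each summand has norm at most $\zeta^{-16}/k$. By (4), whp the form is at least $\|F\|_F^2/(4k)$ for all such $F$.

Let $H$ have columns $H_j\perp E_j$. Write
$$(I-UU^T)H=FV^T+H^\perp,\qquad H^\perp V=0.$$
Since $U^Ta_j=0$, we have $\langle a_j,Fv_j\rangle=-\langle a_j,H_j^\perp\rangle$. Therefore $\|F\|_F\le2\sqrt k\,\zeta^2\|H^\perp\|_F\le n\|H^\perp\|_*$. The subgradient inequality, the identity $\langle Z,H\rangle=0$, and (11) give
$$\begin{aligned}\|U\Sigma V^T+H\|_*-\|U\Sigma V^T\|_*&\ge\|H^\perp\|_*+\langle UV^T,H\rangle\\&=\|H^\perp\|_*-\langle W,H^\perp\rangle-\langle WV,F\rangle\\&\ge(1-\theta-o(1))\|H^\perp\|_* .\end{aligned}$$
Finally, suppose $H^\perp=0$. Then $F=0$, so every $H_j$ lies in the range of $U$. Lemma 11(a) gives $H_j=\Pi_jH_j=0$. □

## 6. Failure Analysis

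We now show that no certificate can do better than Section 5 when $\rho\to\infty$. Let $U_1$ be the first column of $U$.

We use the following consequence of Slepian's inequality. Suppose $k^{1-o(1)}$ deterministic vectors $f\in\mathbb R^k$ have norms $1+o(1)$ and pairwise inner products $o(1)$, uniformly. Then whp
$$\max_f\sqrt k\,\langle U_1,f\rangle\ge(1-o(1))\sqrt{2\log k}.\tag{12}$$

**Lemma 14.** For every $\delta>0$ there are continuous functions $g:\mathbb R\to\mathbb R$ and $f,\alpha:\mathbb R\to\mathbb R^4$ with the following properties. All are $O(e^{-b\sqrt{|x|}})$ for some $b>0$. The spectra of $g$ and $f$ lie in $[-\frac12,\frac12]$. Moreover,
$$g=\langle f,\alpha\rangle,\qquad\int g^2=1,\qquad\int|f|^2\int|\alpha|^2\le\frac{2(1+\delta)}{c_*}.$$

*Proof.* Choose a nearly optimal pair $(g_0,h)$ in (5). By the Fejér–Riesz theorem for entire functions [15, Section 7.5], $h$ is a sum of two squares of real $L^2$ functions with spectra in $[-\frac12,\frac12]$. Add to $h$ a small multiple of the function $K_0$ from Lemma 8. The pair remains nearly optimal, and now $h=|f_0|^2$ for a band-limited $f_0$ with four coordinates. Also $1/h=O(1+x^2)$.

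Following Ingham [16], put $\psi(x)=\prod_{l\ge1}\operatorname{sinc}(tx/l^2)$ for small $t>0$. Its spectrum lies in $[-t,t]$. It satisfies $|\psi|\le1$ and tends to $1$ pointwise as $t\to0$. Each factor with $l^2\le t|x|$ has modulus at most $1/\pi$, which gives the required decay. Take
$$g=\psi^2g_0,\qquad f=\psi f_0,\qquad\alpha=\psi g_0f_0/h .$$
Then $g=\langle f,\alpha\rangle$, $|f|^2\le h$ and $|\alpha|^2\le g_0^2/h$. A dilation by $1+O(t)$ restores the spectra. Rescaling $g$ and $\alpha$ completes the proof. □

**Proposition 15.** Let Assumption 1 hold and $m/k\to\infty$. Under the quota protocol with $s\le(c_*-\varepsilon)\log k$, DRMC fails whp.

*Proof.* Take $g,f,\alpha$ from Lemma 14. For $a\in[k/4,3k/4]$, define
$$g^a=\int_{\mathbb R}g(x-a)\phi(x)\,dx\in\mathbb R^k .$$
Define the $k\times4$ matrix $f^a$ in the same way, one coordinate at a time. Comparing cosine coefficients on $[0,k]$ and using the restriction on the spectrum gives
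$$g^a(y)=\sum_{l\in\mathbb Z}(-1)^l\big[g(2kl+y-a)+g(2kl-y-a)\big].$$
Hence $g^a(y)=g(y-a)+O(e^{-b'\sqrt k})$ on $[0,k]$ for some $b'>0$, and likewise for $f$. Let $a$ range over a progression of step $\log k$. Then $|g^a|\to1$ and $\|f^a\|_F^2\to\int|f|^2$, and distinct $g^a$ have inner products $o(1)$.

Suppose $Z$ satisfies (3). Let $H$ be any matrix whose column $H_j$ agrees with $v_{j1}g^a$ at the times in $\Omega_j$. Then
$$\langle U_1,g^a\rangle=\sum_jv_{j1}\langle Z_j,g^a\rangle=\langle Z,H\rangle\le\|H\|_* .\tag{13}$$
For each $a$ we construct such a matrix $H$ from the sampling pattern alone.

Call a node *typical* if it has at most one sample within $k^{1/4}$ of $a$, and its samples are at distance at least $1/k$ from one another and from $k$. Two given slots are both sampled with probability at most $(s/m)^2$. Counting slots and pairs of slots shows that a node is atypical with probability $O(s^2k^{-3/2})$.

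For atypical nodes put $H_j=v_{j1}g^a$. These columns form a matrix of rank at most one. Its nuclear norm has mean square $O(s^2k^{-3/2})$, so it is $o(k^{-1/2})$ whp.

If a typical node has a sample $x$ within $k^{1/4}$ of $a$, put $\alpha_j=\alpha(x-a)$. For all other nodes put $\alpha_j=0$. At every sample of a typical node, the signal $g^a-f^a\alpha_j$ is $O(e^{-b'k^{1/8}})$.

We interpolate these small values exactly. In the notation of (F3), the samples have values of $\cos\theta$ separated by at least a constant times $k^{-4}$. Their values of $\cos(\theta/2)$ are at least a constant times $k^{-2}$. Lagrange interpolation therefore gives a vector $\epsilon_j\in\mathbb R^k$ taking the required values, with
$$|\epsilon_j|\le k^{O(s)}e^{-b'k^{1/8}}=O(k^{-2}).$$
For typical nodes put $H_j=v_{j1}(f^a\alpha_j+\epsilon_j)$. The columns $v_{j1}\epsilon_j$ have total nuclear norm at most $\sqrt k\max_j|\epsilon_j|$. So whp
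$$\|H\|_*\le\|f^a\|_F\Big(\sum_jv_{j1}^2|\alpha_j|^2\Big)^{1/2}+o(k^{-1/2}).$$

The last sum has mean at most
$$\frac sk\int|\alpha(x-a)|^2d\nu=(1+o(1))\frac sk\int|\alpha|^2dx,$$
because $\rho\to\infty$. By (1), its variance is $O(n^{-\gamma}s/k^2)=o(k^{-2})$. Thus, for small $\delta$ and some $\varepsilon'>0$,
$$\sqrt k\,\|H\|_*\le\Big(\frac{2(1+\delta)s}{c_*}\Big)^{1/2}+o(\sqrt{\log k})\le(1-\varepsilon')\sqrt{2\log k}\tag{14}$$
with probability tending to one uniformly in $a$.

By Markov's inequality, whp (14) holds for at least half of the locations $a$. This set of locations is independent of $U$. Applying (12) to it contradicts (13). □

For comparison, we record the simpler obstruction that arises without the DCT term.

**Proposition 16.** Let Assumption 1 hold, with any $m\ge k$. Under either protocol with $s\le(2-\varepsilon)\log k$, whp $X$ does not minimize $\|X'\|_*$ subject only to $M\circ X'=M\circ X$.

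*Proof.* A certificate is now an $m\times n$ matrix $Z$ supported on $M$, with $\|Z\|\le1$ and $ZV=D_1^TU$. Cauchy–Schwarz in row $t$ gives
$$k\langle U_1,\phi(x_t)\rangle^2\le w_t,\qquad w_t=m\sum_{j:\,x_t\in\Omega_j}v_{j1}^2 .$$
The average of $w_t$ over the slots in $[k/4,3k/4]$ has mean $s$ and variance $O(s\max_j|v_j|^2)=o(1)$. So whp a fraction bounded away from zero of these slots have $w_t\le(2-\varepsilon/2)\log k$. Among them choose $k^{1-o(1)}$ slots at mutual distances at least $\log k$. By (F2), inequality (12) applies to their vectors $\phi(x_t)$, which is a contradiction. □

## 7. Threshold Analysis

We can now state the main results.

**Theorem 17.** Let Assumption 1 hold and $m/k\to\infty$. Fix $\varepsilon>0$ and use the quota protocol. If $s\ge(c_*+\varepsilon)\log k$, then DRMC is exact whp. If $s\le(c_*-\varepsilon)\log k$, then it fails whp.

*Proof.* In the first case there are no light nodes, and (8) holds because $V^TV=I$. Apply Proposition 13. The second case is Proposition 15. □

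**Theorem 18.** Let Assumption 1 hold, with $m/k\to\infty$ and $\log^2n=o(m)$. Use the coin protocol with any sequence of rates $\tau$. Then whp DRMC is exact if every node sends at least $r$ readings, and fails otherwise. In particular, if $\tau m=\log n+(r-1)\log\log n+y+o(1)$ for a fixed real $y$, then
$$\mathbb P(\text{DRMC is exact})\longrightarrow\exp\Big(-\frac{e^{-y}}{(r-1)!}\Big).$$

*Proof.* Suppose $s_j=|\Omega_j|<r$. Then $U^TE_j$ is a proper subspace of $\mathbb R^r$ with a rotation-invariant law, so it almost surely misses $v_j$. Hence (3) is impossible, and DRMC fails.

Put $t=\gamma/200$. If $s\le(1-t)\log n$, then $n(1-\tau)^m\to\infty$, and whp some node sends nothing. We may therefore assume $s>(1-t)\log n$, which implies $s\ge\log k$. The generating function of the binomial law gives
$$\mathbb E|\mathcal L|\le n\,t^{-(\log k)^{3/4}}e^{-(1-t)s}\le n^{\gamma/100+o(1)}=o(\zeta^{1/4}).$$
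The sum of $|v_j|^2$ over nodes with $s_j<0.99s$ has mean $k^{-\Omega(1)}$, by the scalar Chernoff bound. So whp the left side of (8) is at most $(1+o(1))/(0.99\log k)$.

Since $c_*<0.925$, whp the loads satisfy all of Assumption 10 except possibly $\min_js_j\ge r$. Conditioning on the loads and applying Proposition 13 proves the first assertion. For the second, the loads are independent, and
$$n\,\mathbb P(s_j<r)\sim\frac{ne^{-s}s^{r-1}}{(r-1)!}\longrightarrow\frac{e^{-y}}{(r-1)!}.\qquad□$$

The condition in Theorem 18 is necessary for every method. If a node sends fewer than $r$ readings, some nonzero vector in the column space of $X$ vanishes at all of them. Adding it to that node's column gives another DCT-compact matrix of rank at most $r$ with the same observations.

The DCT term is essential here. When $n\le k^{2-\varepsilon}$, Proposition 16 shows that the nuclear norm alone fails at the rates displayed in Theorem 18.

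**Theorem 19.** Let Assumption 1 hold, and let $m/k$ tend to a noninteger $\rho_0>1$. Under the quota protocol with $s\ge(\rho_0/\lfloor\rho_0\rfloor+\varepsilon)\log k$, DRMC is exact whp.

*Proof.* Assumption 10 holds with $c=\rho_0/\lfloor\rho_0\rfloor$. Apply Proposition 13. □

For $k/m\to0.99$, the constant in Theorem 19 is less than $1.02$. Proposition 16 requires a constant of at least $2$ on the same data when the DCT term is removed.

## 8. Conclusion

For noise-free random data of fixed rank in a large network with $m/k\to\infty$, we found the sampling thresholds of DRMC in the limit $\lambda\downarrow0$. Under independent forwarding with $\log^2n=o(m)$, it reaches the identifiability limit of $r$ readings from every node. Under a fixed quota, it needs $c_*\log k$ readings per node, a number that does not grow with the network. The gain over the nuclear norm alone comes from the penalized frequencies, which flatten the peaks of the dual certificate.

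We have not evaluated $c_*$ in closed form, and for bounded $m/k$ we have proved only an upper bound on the threshold. The results are asymptotic. They do not cover noise, approximate DCT compactness, or networks with $n$ comparable to $k$.

## Summary of Notations

| Symbol | Meaning |
|---|---|
| $n,\ m,\ k,\ r$ | Numbers of nodes, slots and retained DCT modes; rank |
| $s,\ \tau,\ \rho$ | Mean load per node; sampling rate $s/m$; ratio $m/k$ |
| $\phi,\ \nu$ | Rescaled DCT basis; measure on the slots |
| $u,\ v_j$ | Temporal signal; row $j$ of the spatial factor |
| $\Omega_j,\ E_j$ | Slots sent by node $j$; span of their basis vectors |
| $c_*,\ \Lambda$ | Threshold constant; reduced peak level |
| $\eta,\ \zeta$ | $1/\log k$; $n^{\gamma/20}$ |

## References

[1] K. Yi, J. Wan, T. Bao, and L. Yao, "A DCT regularized matrix completion algorithm for energy efficient data gathering in wireless sensor networks," *International Journal of Distributed Sensor Networks*, 2015.

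[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Foundations of Computational Mathematics*, vol. 9, pp. 717–772, 2009.

[3] E. J. Candès and T. Tao, "The power of convex relaxation: near-optimal matrix completion," *IEEE Transactions on Information Theory*, vol. 56, pp. 2053–2080, 2010.

[4] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[5] H. Yan, Y. Cao, Y. Tong, et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[6] M. Xu, R. Jin, and Z.-H. Zhou, "Speedup matrix completion with side information: application to multi-label learning," in *Advances in Neural Information Processing Systems*, 2013.

[7] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Transactions on Information Theory*, vol. 61, pp. 2909–2923, 2015.

[8] Y. Yang and C. Ma, "Sample-efficient inductive matrix completion with noise and inexact side-information," arXiv:2605.17189, 2026.

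[9] A. Ahmed and J. Romberg, "Compressive sampling of ensembles of correlated signals," arXiv:1501.06654, 2015.

[10] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Transactions on Information Theory*, vol. 57, pp. 1548–1566, 2011.

[11] C. M. Cassel, C. E. Särndal, and J. H. Wretman, "Some results on generalized difference estimation and generalized regression estimation for finite populations," *Biometrika*, vol. 63, pp. 615–620, 1976.

[12] J. Tellado, *Multicarrier Modulation with Low PAR*, Kluwer, 2000.

[13] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Annals of Probability*, vol. 41, pp. 4050–4079, 2013.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, pp. 389–434, 2012.

[15] R. P. Boas, *Entire Functions*, Academic Press, 1954.

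[16] A. E. Ingham, "A note on Fourier transforms," *Journal of the London Mathematical Society*, vol. 9, pp. 29–32, 1934.
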